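# A Short Proof of the Perplexity Bound for Multi-Token Assisted Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-token assisted decoding (MTAD) uses a small language model to approximate multi-token joint decoding (MTJD) with a large one. The main theorem of Qin et al. (2025) bounds the ratio of the two output perplexities, through separate results on the small model's perplexity, cross entropy, and KL divergence. We replace that argument with one chain of three inequalities, which compares the accepted draft with the optimal block minus its last token. Under the same assumptions, including the averaging conventions implicit in the original proof, we obtain a stronger bound than that proof does. One qualification is necessary: the printed theorem has a coefficient that does not match its proof, and it is false for long drafts. Our bound implies the printed inequality whenever $|\epsilon|(\bar\gamma-2)\le2$, where $\epsilon$ is the beam error and $\bar\gamma$ the mean block length. We give counterexamples for every integer block length outside this range.

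## 1 Introduction

Large language models (LLMs) ordinarily spend one forward pass on each output token. Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) lowers this cost by checking several cheaply drafted tokens at once. Qin et al. (2025) use drafting to improve likelihood as well. Their ideal decoder, MTJD, outputs a most likely block at every step, and their practical decoder, MTAD, searches for such a block with an auxiliary model.

Their main guarantee, Theorem 3.5, bounds the limiting perplexity ratio of MTAD to MTJD by a quantity of the form

$$
B(\kappa)=\tau^{-1/\bar\gamma}\exp\left(\frac{(1-\epsilon\bar\gamma)H(p)+\kappa U}{\bar\gamma}\right). \tag{1}
$$

Here $\tau$ is the acceptance threshold, $\epsilon\le0$ is the beam error, $H(p)$ is the large model's entropy, and $U$ bounds the gap between the two models' log-probabilities. The theorem is printed with $\kappa=1-\epsilon+\bar\gamma$, while the estimates in its proof add up to $\kappa=1-\epsilon\bar\gamma+\bar\gamma$.

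That proof, the only one we know of, rescores the entire output under the small model and then converts the result back. We show that this detour can be removed. This paper makes two contributions:

1. We prove the bound with $\kappa=(1-\epsilon)(\bar\gamma-1)$ in a few lines, with no auxiliary lemma. The same lines cover multi-candidate verification.
2. We show that this coefficient of $U$ cannot be lowered for any integer block length of at least three. In particular, the printed statement needs correction.

## 2 Preliminaries

This section fixes the notation, the two decoders, and the assumptions.

### 2.1 Decoders and Perplexity

**Loss and Perplexity.** Let $p$ and $q$ be the large and small autoregressive models, with positive probabilities on a finite vocabulary $V$. The *loss* of a string $u$ after a context $c$ is $\ell_p(u|c)=-\log p(u|c)$, and $\ell_q$ is defined likewise. Losses are nonnegative and additive:

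$$
\ell_p(uv|c)=\ell_p(u|c)+\ell_p(v|cu).
$$

Suppressing the prompt, the perplexity is $PPL_p(x_{1:T})=\exp(\ell_p(x_{1:T})/T)$.

**Multi-Token Assisted Decoding.** Fix $\tau\in(0,1)$. (For $\tau=0$ the bound is vacuous.) Iteration $i$ starts from a context $c_i$ and has three steps.

1. Draft a string by beam sampling from $q$. The deterministic version of width $W$ keeps the $W$ most likely candidates at each position and returns the best final one.
2. Take the longest prefix $y_i$ of the draft with $p(y_i|c_i)>\tau q(y_i|c_i)$. The empty prefix always qualifies.
3. Sample one token $z_i\sim p(\cdot|c_iy_i)$ and append the block $y_iz_i$.

Write $\gamma_i=|y_i|+1$ and $\Gamma_N=\sum_{i\le N}\gamma_i$, and call the output $x$.

**Multi-Token Joint Decoding.** From its own context $c_i^*$, deterministic MTJD appends a string $w_i$ of length $\gamma_i$ that minimizes $\ell_p(\cdot|c_i^*)$. Call its output $x^*$. The quantity to be bounded is

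$$
R=\limsup_{N\to\infty}\frac{PPL_p(x_{1:\Gamma_N})}{PPL_p(x^*_{1:\Gamma_N})}.
$$

### 2.2 Assumptions

Qin et al. evaluate the long-run averages of both decoders under one distribution of contexts and block lengths, written $\mathbb E_\gamma\mathbb E_{x_{1:t}\in\mathcal X}$. Let $(c,\gamma)$ be a random pair with this distribution, with $\gamma\ge1$ and $\bar\gamma=\mathbb E\gamma<\infty$. We do not need $c$ and $\gamma$ to be independent. Let $w$ minimize $\ell_p(\cdot|c)$ among strings of length $\gamma$, and write

$$
\langle a_i\rangle=\limsup_{N\to\infty}\frac1N\sum_{i\le N}a_i .
$$

Statements about long-run averages are meant almost surely.

**(A1) Common averaging.** $\Gamma_N/N\to\bar\gamma$ and $\frac1N\sum_{i\le N}\ell_p(w_i|c_i^*)\to\mathbb E\,\ell_p(w|c)$.

**(A2) Entropy.** Sampling from $p$ costs at most $H(p)$ per token on average. That is, $\langle\ell_p(z_i|c_iy_i)\rangle\le H(p)$, and a string $v$ of length $\gamma$ sampled from $p(\cdot|c)$ has $\mathbb E\,\ell_p(v|c)\le\bar\gamma H(p)$.

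**(A3) Beam error.** For a constant $\epsilon\le0$,

$$
\langle\ell_q(y_i|c_i)\rangle\le(1-\epsilon)\,\mathbb E\min_{|u|=\gamma-1}\ell_q(u|c).
$$

**(A4) Model gap.** At every context, the log-probabilities that $p$ and $q$ assign to any token differ by at most $U$.

These conditions ask for nothing beyond what the original proof uses. (A3) and (A4) are its stated hypotheses, with (A3) in the averaged form in which it is applied. (A1) and (A2) are taken for granted there:

- (A1) is asserted in their Appendix A.1.
- The first half of (A2), with equality, is the difference of the limits $H(p,q)$ and $KL(p\|q)$ asserted in their Appendix A.3.
- The second half of (A2), with equality, is how $H(p)$ enters their Appendix A.4.

Section 4 shows that the common distribution is a real assumption, without which the theorem fails.

## 3 Methodology

We first state the bound for MTAD and relate it to the original. We then turn to the multi-candidate variant.

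### 3.1 Multi-Token Assisted Decoding

The key observation is that the optimal block $w$, with its last token removed, is one of the competitors in (A3). We therefore never need to analyze the small model's own optimum. The sampled token $z_i$ is scored only under $p$, where its cost is the entropy. The proof is in Appendix A.1.

**Theorem 3.1.** *Under (A1)–(A4), almost surely,*

$$
R\le\tau^{-1/\bar\gamma}\exp\left(\frac{(1-\epsilon\bar\gamma)H(p)+(1-\epsilon)(\bar\gamma-1)U}{\bar\gamma}\right). \tag{2}
$$

Table 1 compares the coefficients. Appendix A.4 of Qin et al. bounds three terms of the exponent by $(H(p)+U)/\bar\gamma$, by $-\epsilon H(p)$, and by $\frac{1-\epsilon}{\bar\gamma}\cdot U\bar\gamma$. Their sum gives the second row. The printed statement has $\epsilon$ where this sum has $\epsilon\bar\gamma$.

*Table 1: The coefficient $\kappa$ in (1). All other terms agree.*

| Version | $\kappa$ | Excess over Theorem 3.1 |
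|---|---|---|
| Theorem 3.1 | $(1-\epsilon)(\bar\gamma-1)$ | $0$ |
| Qin et al., as derived | $1-\epsilon\bar\gamma+\bar\gamma$ | $2+\lvert\epsilon\rvert$ |
| Qin et al., as printed | $1-\epsilon+\bar\gamma$ | $2-\lvert\epsilon\rvert(\bar\gamma-2)$ |

Since $B(\kappa)$ is nondecreasing in $\kappa$, the last column gives the following.

**Corollary 3.2.** *Under (A1)–(A4), Theorem 3.5 of Qin et al. holds for all parameters with the coefficient its proof derives. It holds as printed whenever $|\epsilon|(\bar\gamma-2)\le2$.*

For example, their MTAD experiments draft three or four tokens. Then $\bar\gamma\le5$, and the printed inequality is valid for $|\epsilon|\le2/3$.

The steps we omit account for the improvement. The original proof moves $z_i$ from $p$ to $q$ using $KL(p\|q)\ge0$, and back using $KL(p\|q)\le U$, at a cost of $U$. It also compares the two models on $\gamma$ tokens when only $\gamma-1$ come from the draft, at a further cost of $(1-\epsilon)U$.

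### 3.2 Multi-Candidate Verification

The multi-candidate variant, MMTAD, may accept any intermediate beam $y_i$ with $p(y_i|c_i)\ge\tau q(d_i|c_i)$. Here $d_i$ is the prefix of length $|y_i|$ of the draft that beam sampling returns. The beam error therefore refers to $d_i$.

**Corollary 3.3.** *Under (A1)–(A4), with $d_i$ in place of $y_i$ in (A3), MMTAD satisfies (2).*

*Proof.* Replace $\ell_q(y_i|c_i)$ by $\ell_q(d_i|c_i)$ in the first line of (4) below. ∎

Theorem 3.8 in the extended version of Qin et al. carries an extra factor $(1-\epsilon)^{-1/\bar\gamma}$. It is described as a loss, but it is at most one and cannot be included in general. To see this, take $p=q$ independent of context, with deterministic drafting, so that $R\ge1$. As the entropy tends to zero, their bound tends to $(\tau(1-\epsilon))^{-1/\bar\gamma}$, which is below one if $\tau(1-\epsilon)>1$.

## 4 Tightness Analysis

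Theorem 3.1 does not depend on this section. Our purpose here is to show that the two qualifications above, on the coefficient and on averaging, are unavoidable. The next theorem is proved in Appendix A.2.

**Theorem 4.1.** *Fix $\tau\in(0,1)$, and draft by deterministic beam sampling of any fixed width $W$. In each case below there are models satisfying (A1)–(A4) for which every block has length $\gamma$ and the perplexity ratio converges almost surely to a limit greater than $B(\kappa)$.*

*(a) Any $\epsilon<0$, any integer $\gamma\ge3$, and any $\kappa<(1-\epsilon)(\gamma-1)$.*

*(b) $\epsilon=-1/2$, $\gamma=16$, and the printed coefficient $\kappa=1-\epsilon+\gamma$. In this case the next-token entropy of $p$ equals $H(p)$ at every context.*

By part (a) and Table 1, for integer block lengths the printed inequality follows from (A1)–(A4) exactly when $|\epsilon|(\gamma-2)\le2$. Part (b) shows that it cannot be rescued by averaging the entropy over contexts in another way.

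**The Need for Common Averaging.** Let $V=\{0,1\}$ and $p=q$, and start from an empty prompt. Give token $0$ probability $2/3$ until a $1$ has appeared, and probability $1/2$ afterwards. Draft nine tokens deterministically, with $\tau=1/2$.

Every draft is optimal for its context and is fully accepted. We may thus take $\bar\gamma=10$, $U=0$, $\epsilon=-0.1$, and $H(p)=\log2$. MTJD outputs only zeros and has perplexity $3/2$. MTAD almost surely samples a $1$ eventually, so its perplexity tends to $2$. Hence $R=4/3>2^{0.3}=B(\kappa)$ for every $\kappa$. The bound fails because the two decoders visit different kinds of contexts.

## 5 Related Work

**Joint Decoding.** The closest work is Qin et al. (2025), to whom the algorithms, the hypotheses, and the form of the bound are due. Their proof already uses the elementary facts we need: the acceptance inequality, monotonicity of loss in length, summation of the model gap, and the comparison of minimum loss with entropy. Our contribution is the shorter route through these facts and the sharp coefficient it produces.

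Testing a near-minimizer of a surrogate loss against the minimizer of the true loss is a standard device from empirical risk minimization (see Shalev-Shwartz and Ben-David, 2014, Chapter 4). Theorem 4.1 uses the folklore observation that beam search misses a good continuation hidden behind a low-ranked token.

**Speculative Decoding.** Stern et al. (2018) accept the longest verified prefix of a proposed block. Leviathan et al. (2023) and Chen et al. (2023) give verification rules that preserve the target distribution. On the theoretical side, Yin et al. (2024) study the trade-off between rejections and total variation bias, and Sharma (2026) derives KL conditions that guarantee acceptance under greedy and relaxed rules. These results concern acceptance and distributional error, whereas the bound studied here compares perplexity with that of a joint decoder. We use none of them in our proofs.

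## 6 Conclusion

The perplexity guarantee for MTAD follows from a single comparison between the accepted draft and the truncated optimal block. This comparison strengthens the bound that the original argument derives and extends to multiple candidates. Its coefficient of $U$ is optimal, which also identifies where the printed statement must be corrected.

## A Proof

### A.1 Proof of Theorem 3.1

*Proof.* Put $L=\mathbb E\,\ell_p(w|c)$. The optimal block costs no more than a sampled one, so $L\le\bar\gamma H(p)$ by (A2). Losses add over blocks, so (A1) gives

$$
\bar\gamma\log R=\langle\ell_p(y_iz_i|c_i)\rangle-L. \tag{3}
$$

Let $w^-$ be $w$ without its last token. Then

$$
\begin{aligned}
\langle\ell_p(y_iz_i|c_i)\rangle
&\le\log\tfrac1\tau+H(p)+\langle\ell_q(y_i|c_i)\rangle\\
&\le\log\tfrac1\tau+H(p)+(1-\epsilon)\,\mathbb E\,\ell_q(w^-|c)\\
&\le\log\tfrac1\tau+H(p)+(1-\epsilon)\big(L+(\bar\gamma-1)U\big).
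\end{aligned} \tag{4}
$$

The first line applies the acceptance test to $y_i$ and (A2) to $z_i$. The second is (A3) with $u=w^-$. The third applies (A4) to the $\gamma-1$ tokens of $w^-$ and uses $\ell_p(w^-|c)\le\ell_p(w|c)$.

Substituting (4) into (3) and using $-\epsilon L\le-\epsilon\bar\gamma H(p)$ gives (2). ∎

### A.2 Proof of Theorem 4.1

*Proof.* Let the draft length be $k=\gamma-1\ge2$, and fix $\rho$ with $0<(k-1)\rho<|\epsilon|k$. Take a large integer $n>W$, and put $s=\lceil n^\rho\rceil$ and $V=\{1,\dots,ns\}$. Terms written $O(1)$ stay bounded as $n\to\infty$.

**Token distributions.** For $t\in\{n,ns\}$, define $q_t(j)\propto e^{-j/t}$ on $V$. The normalizing sum lies in $[t/e,t]$. Hence $q_t(j)\le e/t$ for all $j$, and $q_t(j)\ge1/(et)$ for $j\le t$.

To obtain $p_t$ from $q_t$, keep the probability of token $1$ and divide every other probability by $n$. Share the freed mass equally among the $t/n$ tokens of $S_t=\{n,2n,\dots,t\}$. Each of these receives at most $n/t\le en\,q_t(j)$, so

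$$
p_t(1)=q_t(1),\qquad \frac1n\le\frac{p_t(j)}{q_t(j)}\le4n,\qquad p_t(V\setminus S_t)\le\frac4n. \tag{5}
$$

The entropy of $p_t$ is at least $\log(t/n)-\log(4e)$, because $p_t(j)\le4en/t$. Conditioning on membership in $S_t$ shows that it is at most $\log2+\log(t/n)+\frac4n\log(ns)$. It therefore equals $\log(t/n)+O(1)$.

**Models.** Start from an empty prompt, and divide the output positions into periods of length $\gamma$. Call positions $2,\dots,k$ of a period *hard* if its first token is not $n$. All other positions are *easy*. The models use $(p_{ns},q_{ns})$ at hard positions and $(p_n,q_n)$ at easy ones. By (5), (A4) holds with $U=\log(4n)$.

**Decoding.** At the start of a period, the beam keeps tokens $1,\dots,W$ and discards token $n$. All later draft positions are then hard. Both $q_t$ are strictly decreasing, so the returned draft $y$ consists of $k$ ones. By (5) it is accepted in full, and

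$$
\ell_p(y)=\ell_q(y)=\big(k+(k-1)\rho\big)\log n+O(1).
$$

Thus every block of either decoder occupies exactly one period. The models restart in each period, so (A1) holds with $c$ empty and $\gamma$ constant. Every string of length $k$ has $q$-loss at least $k(\log n-1)$. By the choice of $\rho$, (A3) holds for large $n$.

The block that repeats token $n$ has $p$-loss $O(1)$, and hence so does each MTJD block. The tokens $z_i$ are independent draws from the easy distribution of $p$. Writing $h$ for its entropy, the strong law of large numbers shows that the perplexity ratio converges, with

$$
\gamma\log R=\big(k+(k-1)\rho\big)\log n+h+O(1). \tag{6}
$$

**Part (a).** Here $h=O(1)$. A block sampled from $p$ contains hard positions with probability at most $4/n$. So (A2) holds with $H(p)=h+\frac4n\log(ns)=O(1)$, and

$$
\gamma\log B(\kappa)=\kappa\log n+O(1).
$$

Since $\kappa<(1+|\epsilon|)k$, we can choose $\rho$ in its permitted range with $k+(k-1)\rho>\kappa$. Then (6) gives $R>B(\kappa)$ for large $n$.

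**Part (b).** Take $k=15$ and $\rho=1/2$, which is permitted because $7<15/2$. At easy positions, replace $p_n$ by $(1-\lambda)p_n+\lambda q_n$. Its entropy is $O(1)$ at $\lambda=0$, and by concavity it is at least $\frac34(\log n-1)$ at $\lambda=3/4$. For large $n$, continuity gives a $\lambda\in[0,3/4]$ at which it equals the entropy of $p_{ns}$. Every context now has the same entropy

$$
H(p)=h=\tfrac12\log n+O(1),
$$

so (A2) holds with equality.

The mixture keeps the first two properties in (5), and it gives token $n$ probability at least $\frac14(1-4/n)$. The verification of (A1), (A3), (A4), and (6) is therefore unchanged. We obtain

$$
16\log R=\left(15+7+\tfrac12\right)\log n+O(1)=22.5\log n+O(1),
$$

while the printed bound gives

$$
16\log B(17.5)=\log\tfrac1\tau+9H(p)+17.5\,U=22\log n+O(1).
$$

Hence $R>B(17.5)$ for large $n$. ∎
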